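# Exponential Generalization Bounds with Optimal Rates from the $L_q$-Norm of the Total Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan & Li (2023) proved that the generalization gap of an $L_q$-stable algorithm has $L_q$-norm $O(q\gamma_q\log N+M_q\sqrt{q/N})$. The logarithm has since been removed under uniform stability, with the sensitivities of the sample points entering through their root mean square. We prove logarithm-free bounds that depend only on the *sum* of the influences of the sample points.

For every real $q\ge2$, the factor $\gamma_q\log N$ can be replaced by the arithmetic mean of the $N$ individual $L_q$-stability coefficients. For even $q$, it can instead be replaced by the $L_q$-norm of the average influence. In this second bound the influential points may depend on the sample, and the parameter can be of order $N^{-1/2}$ when $\gamma_q$ is of order one. Both bounds are optimal up to universal constants.

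The second bound rests on two exact determinantal identities on the discrete cube. They also yield a central limit theorem for the studentized gap and a fast rate for regularized cross-entropy minimization.

## 1 Introduction

Stability bounds relate the generalization error of an algorithm to the effect of replacing one training point (Bousquet & Elisseeff, 2002). Under uniform stability, Feldman & Vondrák (2019) and Bousquet et al. (2020) found the correct rate up to logarithms. Nguyen-Cung & Nguyen (2026a;b) removed the last logarithm.

Uniform stability ignores the data distribution. The $L_q$-stability of Celisse & Guedj (2016) asks only for a moment of the change in loss, and Yuan & Li (2023) extended the bound of Bousquet et al. (2020) to it. Confidence $1-\delta$, however, calls for $q\approx\log(1/\delta)$, and high moments hardly distinguish rare changes from frequent ones.

Suppose that about $k$ of the $N$ points, selected by the sample itself, have influence of order one and the others have none. The $L_q$-norm of one influence is then about $(k/N)^{1/q}$, which is of order one at $q=\log N$. The root mean square influence is $\sqrt{k/N}$. Yet the expected gap is controlled by the average influence $k/N$. This leads to the following question.

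> *Does a moment bound on the average influence give the optimal exponential generalization bound, with no logarithmic loss?*

We prove that it does.

**Notation.** Let $S=(Z_1,\dots,Z_N)$ have independent coordinates and let $S'$ be an independent copy. The samples $S^{(j)}$ and $S^{(ij)}$ take the indicated coordinates from $S'$ and the others from $S$. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for random variables and $|v|_p$ for the $\ell_p$-norm on $\mathbb R^N$. For $x\in\{-1,1\}^N$, the point $x^j$ is $x$ with coordinate $j$ flipped. We put $(q)_k=q(q-1)\cdots(q-k+1)$. The symbol $\lesssim$ hides a universal constant.

### 1.1 Setup and Prior Results

**Problem setup.** In statements about learning, the $Z_i$ are i.i.d. and $Z$ is a further independent copy. An algorithm $A$ maps $S$ to a model. It may use an independent seed, which is shared by neighboring samples and included in all norms. For a real-valued loss $\ell$, let

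$$R(w)=\mathbb E_Z\ell(w;Z),\qquad R_S(w)=\frac1N\sum_{i}\ell(w;Z_i),\qquad d_j(z)=\ell(A(S);z)-\ell(A(S^{(j)});z).$$

Let $M_q$ be an upper bound on $\|\ell(A(S);Z)\|_q$ and on every $\|\ell(A(S);Z_j)\|_q$.

**Definition 1 ($L_q$-stability).** *Put $\gamma_{q,j}=\max\{\|d_j(Z)\|_q,\|d_j(Z_j)\|_q\}$ and*

$$\gamma_q=\max_j\gamma_{q,j},\qquad \bar\gamma_q=\frac1N\sum_j\gamma_{q,j}.$$

The main theorem of Yuan & Li (2023) states that for $q\ge2$,

$$\|R(A(S))-R_S(A(S))\|_q\lesssim q\gamma_q\log N+M_q\sqrt{q/N}.\tag{1}$$

The strongest logarithm-free result that we know is due to Nguyen-Cung & Nguyen (2026b). If $0\le\ell\le M$ and $|d_j(z)|\le\gamma_{u,j}$ for all samples and all $z$, it gives

$$\|R(A(S))-R_S(A(S))\|_q\lesssim q\Big(\frac1N\sum_j\gamma_{u,j}^2\Big)^{1/2}+M\sqrt{q/N}.\tag{2}$$

They also show that the largest $L_q$ gap among uniformly $\gamma$-stable algorithms with losses in $[0,M]$ is of order

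$$\min\{M,\ q\gamma+M\sqrt{q/N}\}.\tag{3}$$

See also Dewasurendra (2026) for the lower bound. Our main result uses the following parameter.

**Definition 2 (Total influence).** *Let $\Delta_j=\sup_z|d_j(z)|$, assumed measurable. The normalized total influence in $L_q$ is*

$$\tau_q=\Big\|\frac1N\sum_j\Delta_j\Big\|_q.$$

For a $G$-Lipschitz loss, $\tau_q\le G\big\|\frac1N\sum_j\|A(S)-A(S^{(j)})\|\big\|_q$. The last norm never exceeds the $L_q$-argument-stability parameter of Yuan & Li (2023). At $q=1$ it is the on-average model stability of Lei & Ying (2020), which they use for bounds in expectation.

### 1.2 Our Contribution

- In Section 2 we prove two moment inequalities for sums of random functions and deduce that
$$\|R(A(S))-R_S(A(S))\|_q\lesssim q\min\{\bar\gamma_q,\tau_q\}+M_q\sqrt{q/N}.$$
The bound with $\bar\gamma_q$ holds for all real $q\ge2$. It improves both (1) and (2) under their own hypotheses. The bound with $\tau_q$, our main result, holds for even $q$, which suffices for tail bounds. We also prove that the studentized gap is asymptotically normal when $\sqrt N\tau_q\to0$ for all $q$.

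- In Section 3 we obtain a dimension-free $O(1/N)$ bound for regularized minimizers of self-bounded convex losses. The regularization is so weak that the standard uniform stability estimate gives no convergence.

## 2 Optimal Exponential Bounds from the Total Influence

### 2.1 Moment Inequalities for Sums of Random Functions

Our first inequality allows the matrix of $L_q$ differences to be rebalanced by any positive diagonal similarity. It is proved in Appendix B.1.

**Theorem 1.** *Let $q\ge2$ be real. Suppose that $g_i(S)\in L_q$ and $\mathbb E[g_i(S)\mid S\setminus Z_i]=0$ for every $i$. Put $\beta_{ij}=\|g_i(S)-g_i(S^{(j)})\|_q$. There is a universal constant $C$ such that for all $\rho_1,\dots,\rho_N>0$,*

$$\Big\|\sum_i g_i\Big\|_q\le\sqrt{q-1}\Big(\sum_i\|g_i\|_q^2\Big)^{1/2}+Cq\Big(\sum_{i\ne j}\frac{\rho_j}{\rho_i}\beta_{ij}^2\Big)^{1/2}.$$

**Remark 1.** Proposition 2 below, applied to a Doob martingale, gives $\|g_i-\mathbb E[g_i\mid Z_i]\|_q^2\le(q-1)\sum_{j\ne i}\beta_{ij}^2$. If all $\beta_{ij}\le\beta_q$ for $i\neq j$, equal weights therefore give

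$$\Big\|\sum_i\big(g_i-\mathbb E[g_i\mid Z_i]\big)\Big\|_q\lesssim qN\beta_q.$$

This is Theorem 1 of Yuan & Li (2023) without the logarithm. The equal-weight case follows the method of Nguyen-Cung & Nguyen (2026b), and the new feature of Theorem 1 is the freedom in $\rho$. For example, if $\beta_{ij}=0$ for $j>i$, taking $\rho_i=\varepsilon^{-i}$ and $\varepsilon\to0$ recovers the martingale inequality of Proposition 2 with its constant.

Fixed weights cannot follow influential points that move with the sample. The next theorem handles this case by a different method, given in Appendix B.2.

**Theorem 2.** *Let $x$ be uniform on $\{-1,1\}^N$, and let $h:\{-1,1\}^N\to\mathbb R^N$ be a random map independent of $x$. Put*

$$W=\sum_i x_ih_i(x),\qquad K=\sum_j|h(x)-h(x^j)|_\infty.$$

*For every even $q\ge2$,*

$$\|W\|_q\le20\Big(q\|K\|_q+\sqrt{qN}\,\big\||h(x)|_\infty\big\|_q\Big),\tag{4}$$

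$$\|W\|_q\le20q\Big(\|K\|_q+\big\||h(x)|_2\big\|_q\Big),\tag{5}$$

$$\|W\|_q\le100q\|K\|_q+80\sqrt{qN}\max_i\|h_i(x)\|_q.\tag{6}$$

### 2.2 Generalization Bounds

The two inequalities give the following bounds, proved in Appendix B.3.

**Theorem 3.** *(a) For every real $q\ge2$,*

$$\|R(A(S))-R_S(A(S))\|_q\lesssim q\bar\gamma_q+M_q\sqrt{q/N}.$$

*(b) For every even $q\ge2$,*

$$\|R(A(S))-R_S(A(S))\|_q\le200\,q\tau_q+160\,M_q\sqrt{q/N}.$$

**Remark 2.** Let $\delta\le e^{-2}$ and $q=\log(1/\delta)$. Apply Markov's inequality at the largest even integer not exceeding $q$. With probability at least $1-\delta$,

$$|R(A(S))-R_S(A(S))|\lesssim\min\{\bar\gamma_q,\tau_q\}\log(1/\delta)+M_q\sqrt{\log(1/\delta)/N}.$$

**Remark 3.** Uniform $\gamma$-stability implies $\bar\gamma_q,\tau_q\le\gamma$. By (3), both parts of Theorem 3 are optimal up to constants whenever they improve on the trivial bound $2M_q$.

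The parameters $\bar\gamma_q$ and $\tau_q$ are not comparable in general, because $\tau_q$ takes a supremum over test points. The next result, proved in Appendix B.4, shows that neither this supremum nor the arithmetic mean can be weakened to a lower power mean.

**Proposition 1.** *Let $0<r\le1\le s\le\infty$ with $(r,s)\ne(1,\infty)$, and let $P$ be the law of $Z$. Put*

$$\tau_q^{r,s}=\Big\|\Big(\frac1N\sum_j\big(\|d_j\|_{L_s(P)}+|d_j(Z_j)|\big)^r\Big)^{1/r}\Big\|_q.$$

*For each $q\geq 1$, there are no constant $C$ and sequence $\varepsilon_N\to0$ such that $\|R(A(S))-R_S(A(S))\|_q\le C\tau_q^{r,s}+\varepsilon_N$ for all problems with losses in $[0,2]$.*

**Remark 4.** The example in that proof is symmetric in the sample. For $p\le 1/2$, it has $\bar\gamma_q=\gamma_q\gtrsim p^{2/q}$ and $\tau_q\lesssim p+q/N$. Take $p=N^{-1/2}$ and $q\asymp\log N$. Then (1) is vacuous even with its logarithm deleted, while Theorem 3(b) gives $O(\log N/\sqrt N)$.

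When the stability term is negligible, the method also identifies the limit law. The proof is in Appendix B.5.

**Theorem 4.** *Consider a sequence of problems indexed by $N$, with $0\le\ell\le M$ and $\sigma^2(w):=\operatorname{Var}_Z\ell(w;Z)\ge\sigma_0^2>0$ at every output $w$. Here $M$ and $\sigma_0$ are fixed. If $\sqrt N\tau_q\to0$ for every fixed $q$, then*

$$\frac{\sqrt N\,\big(R(A(S))-R_S(A(S))\big)}{\sigma(A(S))}\ \Longrightarrow\ \mathcal N(0,1).$$

The output need not concentrate, so $\sigma(A(S))$ may remain random in the limit.

### 2.3 Excess Risk Bounds

Let $\Delta_{\rm opt}=R_S(A(S))-\inf_wR_S(w)$. The following corollary is proved in Appendix B.6.

**Corollary 1.** *Suppose that $\ell$ is $G$-Lipschitz in $w$, and that $R(w)-R(w^*)\ge\frac\mu2\|w-w^*\|^2$ for a fixed $w^*$, some $\mu>0$ and all $w$. If $q\ge2$ is even and $A(S)$ has a finite $q$-th moment, then*

$$\|R(A(S))-R(w^*)\|_q\lesssim\|\Delta_{\rm opt}\|_q+q\min\{\bar\gamma_q,\tau_q\}+\frac{G^2q}{\mu N}.$$

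## 3 Application to Weakly Regularized ERM

Consider the estimator

$$A(S)=\arg\min_{w\in\mathbb R^d}\Big\{R_S(w)+\frac\lambda2\|w\|^2\Big\}.$$

**Assumption 1.** *Each $\ell(\cdot;z)$ is non-negative, convex and differentiable. Moreover $\ell(0;z)\le\ell_0$ and $\|\nabla\ell(w;z)\|\le G\min\{1,\ell(w;z)\}$.*

An example is the cross-entropy loss over a finite label set,

$$\ell(w;(a,y))=\log\sum_{y'}\exp\langle w,\varphi(a,y')-\varphi(a,y)\rangle,$$

when the feature differences have norm at most $G$. Indeed, $\|\nabla\ell\|\le G(1-e^{-\ell})$.

Let $R^c$ be the population risk of the clipped loss $\ell^c=\min\{1,\ell\}$. In the example, $R^c/\log2$ bounds the classification error. The next theorem is proved in Appendix C.

**Theorem 5.** *Let Assumption 1 hold and $\delta\in(0,e^{-1})$. Let $q$ be the smallest even integer with $q\ge\log(1/\delta)$, and take $\lambda=160qG^2/N$. With probability at least $1-\delta$,*

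$$R^c(A(S))\lesssim\inf_w\Big\{R(w)+\frac{G^2\|w\|^2\log(1/\delta)}N\Big\}+\frac{(\ell_0+\log(1/\delta))\log(1/\delta)}N.$$

**Remark 5.** At this $\lambda$, the standard uniform stability estimate is $2G^2/(\lambda N)=1/(80q)$, so the stability term in (2) is a constant. The perturbation estimate in our proof bounds $q\gamma_q$ only by an $L_q$-norm of the clipped loss at one point. It bounds $q\tau_q$ by a small multiple of the $L_q$-norm of the *average* clipped loss, which can be absorbed into the left-hand side.

## 4 Conclusion

The optimal rate for uniformly stable algorithms remains valid when only a moment of the total influence is controlled. The exact identities behind this result also give asymptotic normality. We have not proved Theorem 3(b) with $\tau_q$ itself when $q$ is not even. In that case our moment bound uses the next even integer, while the tail bound is unaffected.

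## A Preliminaries

**Proposition 2 (Rio, 2009).** *If $\xi_1,\dots,\xi_n$ are martingale differences and $q\ge2$, then $\|\sum_i\xi_i\|_q^2\le(q-1)\sum_i\|\xi_i\|_q^2$.*

For an integrable $Y$ and $0<t<1$, put

$$Y^{**}(t)=\frac1t\sup\{\mathbb E[fY]:|f|\le1,\ \mathbb E|f|\le t\}.$$

This is the average over $(0,t)$ of the decreasing rearrangement of $|Y|$. For $p>1$, Hardy's inequality gives (Bennett & Sharpley, 1988)

$$\|Y\|_p\le\|Y^{**}\|_{L_p(0,1)}\le\frac p{p-1}\|Y\|_p.\tag{7}$$

Let $e_n$ denote the elementary symmetric polynomial of degree $n$, with $e_0=1$ and $e_n=0$ for $n<0$.

**Lemma 1.** *For a real vector $z$ with coordinate sum $w$,*

$$|n!\,e_n(z)-w^n|\le\sum_{l=1}^n(n|z|_2)^l|w|^{n-l}.$$

*Proof.* As formal power series,

$$\sum_nt^ne_n(z)=e^{tw}\exp\Big(\sum_{k\ge2}\frac{(-1)^{k-1}t^k}k\sum_iz_i^k\Big).\tag{8}$$

Since $|\sum_iz_i^k|\le|z|_2^k$ for $k\geq2$, the second factor is dominated coefficientwise by $(1-t|z|_2)^{-1}$. Its constant term is one. Comparing coefficients of $t^n$ proves the claim. □

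In the next lemma $x$ is uniform on the cube, and all functions may depend on further randomness independent of $x$.

**Lemma 2.** *For $1\le l\le k$, let $a_j^l\ge0$ satisfy $a_j^l(x)=a_j^l(x^j)$, and put $K_l=\sum_ja_j^l$. Let $f_0,\dots,f_k\ge0$. Let $r_l,p_l\in[1,\infty]$ satisfy $\sum_{l=1}^k1/r_l+\sum_{l=0}^k1/p_l=1$. With $v_0=x$ and $v_l=v_{l-1}^{j_l}$,*

$$\sum_{j_1,\dots,j_k}\mathbb E\Big[\prod_{l=1}^ka_{j_l}^l(v_{l-1})\prod_{l=0}^kf_l(v_l)\Big]\le\prod_{l=1}^k\|K_l\|_{r_l}\prod_{l=0}^k\|f_l\|_{p_l}.$$

*Proof.* Define $C_lf(x)=\sum_ja_j^l(x)f(x^j)$. Clearly $\|C_lf\|_{r_l}\le\|K_l\|_{r_l}\|f\|_\infty$. By the symmetry of the weights,

$$\|C_lf\|_1\le\mathbb E[K_l|f|]\le\|K_l\|_{r_l}\|f\|_{r_l'},$$

where $r_l'$ is the conjugate exponent. By Riesz–Thorin, $\|C_lf\|_t\le\|K_l\|_{r_l}\|f\|_s$ whenever $1/t=1/s+1/r_l\le1$.

The sum in the lemma equals $\mathbb E[f_0\,C_1(f_1\,C_2(\cdots C_kf_k))]$. Apply the operator bound and Hölder's inequality alternately. □

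## B Proofs for Section 2

### B.1 Proof of Theorem 1

Let $\mathbb E_j$ integrate out $Z_j$, and put $D_j=I-\mathbb E_j$ and $L=\sum_j\rho_jD_j$. The $D_j$ are commuting orthogonal projections on $L_2$. Hence

$$\|Lu\|_2^2=\sum_{i,j}\rho_i\rho_j\|D_iD_ju\|_2^2.\tag{9}$$

On centered functions, $L\ge\rho_{\min}:=\min_j\rho_j$ and $L^{-1}=\int_0^\infty e^{-tL}dt$.

The next lemma is the obstacle decomposition of Ouyang et al. (2026). Chen et al. (2026) applied it to the Gaussian divergence, and Nguyen-Cung & Nguyen (2026b) to product spaces with equal weights. The four-sample support argument in Lemma 4 is also from the latter paper. The iteration of rearrangements is in the style of Bagby & Kurtz (1986).

**Lemma 3.** *If $|f|\le1$ and $\mathbb E|f|\le t<1/2$, then $f=Lu+\psi$ for some $u\in L_2$, with*

$$|\psi|\le\tfrac12,\qquad\mathbb E|\psi|\le t,\qquad\mathbb P(u\ne0)\le2t,\qquad\|Lu\|_2^2\le t.$$

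*Proof.* The functional $\frac12\mathbb E[uLu]-\mathbb E[fu]+\frac12\mathbb E|u|$ is convex and continuous on $L_2$. It is at least

$$\tfrac12\rho_{\min}\|u-\mathbb Eu\|_2^2-\|u-\mathbb Eu\|_2+(\tfrac12-t)|\mathbb Eu|,$$

so it is coercive and has a minimizer $u$. The optimality condition says that $\psi=f-Lu$ satisfies $|\psi|\le1/2$ and $\psi u=|u|/2$.

If $|\eta|\le1$ and $\eta u=|u|$, then

$$\mathbb E[\eta Lu]=\sum_j\rho_j\big(\mathbb E|u|-\mathbb E[\eta\,\mathbb E_ju]\big)\ge0.$$

Taking $\eta=\operatorname{sgn}\psi$ gives $\mathbb E|\psi|\le\mathbb E|f|\le t$. Since $|\psi|=1/2$ on $\{u\ne0\}$, this event has probability at most $2t$. Taking $\eta=2\psi$ gives $\|Lu\|_2^2\le\|f\|_2^2\le t$. □

**Lemma 4.** *Let $q\ge2$ and $b_{ij}\in L_q$. Then $Y=L^{-1}\sum_{i\ne j}\sqrt{\rho_i\rho_j}\,D_iD_jb_{ij}$ satisfies*

$$\|Y\|_q\lesssim q\Big(\sum_{i\ne j}\|b_{ij}\|_q^2\Big)^{1/2}.$$

*Proof.* Put $Q=\frac14\sum_{i\ne j}(I+\mathbb E_i)(I+\mathbb E_j)b_{ij}^2$. Then $\|Q\|_{q/2}\le\sum_{i\neq j}\|b_{ij}\|_q^2$, with equality at $q=2$. For $u\in L_2$,

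$$\mathbb E[Y\,Lu]=\sum_{i\ne j}\sqrt{\rho_i\rho_j}\,\mathbb E[b_{ij}D_iD_ju].\tag{10}$$

Taking $u=L^{-1}Y$ and using (9) gives $\|Y\|_2^2\le\mathbb EQ$, which is the case $q=2$.

For general $u$, let $U_{ij}=u(S)-u(S^{(i)})-u(S^{(j)})+u(S^{(ij)})$. Then $\mathbb E[U_{ij}\mid S]=D_iD_ju$ and $\|U_{ij}\|_2=2\|D_iD_ju\|_2$. Also $U_{ij}=0$ unless $u$ is non-zero at one of these four samples. Cauchy–Schwarz and exchangeability give

$$|\mathbb E[b_{ij}D_iD_ju]|\le2\|D_iD_ju\|_2\Big(\mathbb E\big[1_{u\ne0}(I+\mathbb E_i)(I+\mathbb E_j)b_{ij}^2\big]\Big)^{1/2}.$$

By (9) and (10), $\mathbb E[Y\,Lu]\le4\|Lu\|_2(\mathbb E[1_{u\ne0}Q])^{1/2}$.

Now take $f,u,\psi$ as in Lemma 3. Then $\mathbb E[\psi Y]\le tY^{**}(2t)$ and $\mathbb E[1_{u\ne0}Q]\le2tQ^{**}(2t)$. The supremum over $f$ yields

$$Y^{**}(t)\le Y^{**}(2t)+6\sqrt{Q^{**}(2t)},\qquad t<1/2.$$

For $t\ge1/2$ we have $Y^{**}(t)\le\sqrt2\|Y\|_2\le\sqrt{2Q^{**}(t)}$. Iterating,

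$$Y^{**}(t)\lesssim\sum_{k\ge0:\ 2^kt<1}\sqrt{Q^{**}(2^kt)}.$$

For $q\ge4$, (7) now gives

$$\|Y\|_q\lesssim\sum_{k\ge0}2^{-k/q}\|Q\|_{q/2}^{1/2}\lesssim q\|Q\|_{q/2}^{1/2}.$$

Finally, the linear map $b\mapsto Y$ has universally bounded norm from $\ell_2(L_q)$ to $L_q$ at $q=2$ and $q=4$. The Riesz–Thorin theorem for mixed norms (Benedek & Panzone, 1961) gives the same for $2<q<4$. □

*Proof of Theorem 1.* Since $D_ig_i=g_i$,

$$\sum_ig_i=\sum_i\rho_iL^{-1}g_i+L^{-1}\sum_{i\ne j}\rho_jD_jg_i.\tag{11}$$

Lemma 4 bounds the second term, with $b_{ij}=\sqrt{\rho_j/\rho_i}\,D_jg_i$ and $\|D_jg_i\|_q\le\beta_{ij}$.

For the first term, let $\theta_j$ be independent exponential variables with rates $\rho_j$. We have $e^{-t\rho_jD_j}=e^{-t\rho_j}I+(1-e^{-t\rho_j})\mathbb E_j$. Therefore

$$\rho_iL^{-1}g_i=\int_0^\infty\rho_ie^{-t\rho_i}\prod_{j\ne i}e^{-t\rho_jD_j}g_i\,dt=\mathbb E_\theta\Big[\Big(\prod_{j:\theta_j<\theta_i}\mathbb E_j\Big)g_i\Big].$$

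Fix $\theta$ and reveal the coordinates in decreasing order of $\theta_i$. The variables in square brackets are then martingale differences with $L_q$-norms at most $\|g_i\|_q$. Proposition 2 and Minkowski's inequality bound the first term of (11) as required. □

### B.2 Proof of Theorem 2

We extend $h$ to the solid cube and integrate by parts over faces of increasing dimension. All second derivatives cancel, leaving only determinants built from first differences.

For $F\subseteq[N]$, let $\mathsf E_F$ denote expectation over a point $y$ with independent coordinates. Here $y_j$ is uniform on $[-1,1]$ for $j\in F$, and uniform on $\{-1,1\}$ otherwise. For smooth $f$,

$$\mathsf E_F[y_if]=\mathsf E_{F\cup i}[\partial_if],\qquad i\notin F.\tag{12}$$

For a smooth map $H:[-1,1]^N\to\mathbb R^N$, put

$$W(y)=\langle y,H(y)\rangle,\qquad J_F=(\partial_jH_i)_{i,j\in F},$$

$$V^F=\operatorname{adj}(J_F)H_F,\qquad e_n^F=e_n\big((y_iH_i)_{i\notin F}\big).$$

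By Cramer's rule, $V_j^F$ is the determinant of $J_F$ with column $j$ replaced by $H_F=(H_i)_{i\in F}$. In particular, $V_i^{\{i\}}=H_i$.

**Lemma 5 (Determinantal identities).** *For every integer $q\ge1$,*

$$\mathsf E_\emptyset W^q=\sum_{k=1}^q(-1)^{k-1}\sum_{|F|=k}\mathsf E_F\Big[(q)_k\det J_F\,W^{q-k}+(q-1)_k\langle H_F,V^F\rangle W^{q-1-k}\Big],\tag{13}$$

$$\mathsf E_\emptyset e_q^\emptyset=\sum_{k=1}^q(-1)^{k-1}\sum_{|F|=k}\mathsf E_F\big[\det J_F\,e_{q-k}^F\big].\tag{14}$$

*Terms with coefficient zero are omitted.*

*Proof.* The Piola identity states that $\sum_{j\in F}\partial_j(\operatorname{adj}J_F)_{ji}=0$ for each $i\in F$. It gives

$$\sum_{j\in F}\partial_jV_j^F=|F|\det J_F.\tag{15}$$

We also have

$$\sum_{j\in F}V_j^F\partial_jH_i=H_i\det J_F-1_{i\notin F}\,V_i^{F\cup i}.\tag{16}$$

For $i\in F$, this is $J_F\operatorname{adj}J_F=(\det J_F)I$. For $i\notin F$, it is the bordered determinant formula

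$$\det\begin{pmatrix}J&b\\ c^\top&a\end{pmatrix}=a\det J-c^\top(\operatorname{adj}J)b.$$

Given smooth functions $\phi_F$, define

$$t_k=\sum_{|F|=k}\mathsf E_F\sum_{j\in F}\partial_j(V_j^F\phi_F)\quad(1\le k\le N),\qquad t_{N+1}=0.$$

By (12), for $0\le k\le N$,

$$t_{k+1}=\sum_{|F|=k}\mathsf E_F\sum_{i\notin F}y_iV_i^{F\cup i}\phi_{F\cup i}.\tag{17}$$

Both identities will follow from $t_1=\sum_{k=1}^N(-1)^{k-1}(t_k+t_{k+1})$.

For (13), take $\phi(w)=w^{q-1}$ and $\phi_F=\phi^{(|F|-1)}(W)$. Then $t_1=\mathsf E_\emptyset W^q$. By (16),

$$\sum_{j\in F}V_j^F\partial_jW=\langle H_F,V^F\rangle+W\det J_F-\sum_{i\notin F}y_iV_i^{F\cup i}.$$

The product rule, (15) and (17) give

$$t_k+t_{k+1}=\sum_{|F|=k}\mathsf E_F\Big[\det J_F\big(k\phi^{(k-1)}(W)+W\phi^{(k)}(W)\big)+\langle H_F,V^F\rangle\phi^{(k)}(W)\Big].$$

The coefficient of $\det J_F$ is the $k$-th derivative of $w^q$ at $W$. This proves (13).

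For (14), take $\phi_F=e_{q-|F|}^F$. Euler's identity $\sum_{i\notin F}y_iH_ie_{n-1}^{F\cup i}=ne_n^F$ gives $t_1=q\,\mathsf E_\emptyset e_q^\emptyset$. Together with (16), it also gives

$$\sum_{j\in F}V_j^F\partial_je_n^F=ne_n^F\det J_F-\sum_{i\notin F}y_iV_i^{F\cup i}e_{n-1}^{F\cup i}.$$

Hence $t_k+t_{k+1}=q\sum_{|F|=k}\mathsf E_F[\det J_F\,e_{q-k}^F]$, which proves (14). □

**The extension.** Write $h(x)=\sum_{B\subseteq[N]}c_B\prod_{j\in B}\frac{1+x_j}2$ with $c_B\in\mathbb R^N$. We use the extension of Lovász (1983),

$$H(y)=\sum_Bc_B\min_{j\in B}\frac{1+y_j}2=\frac12\int_{-1}^1h\big(\operatorname{sgn}(y-\theta\mathbf 1)\big)\,d\theta,$$

where the empty minimum is one.

Lemma 5 remains valid for this $H$. To see this, replace each non-empty minimum $\min_js_j$ by $-\varepsilon\log\sum_je^{-s_j/\varepsilon}$. As $\varepsilon\to0$, the resulting smooth maps converge uniformly and have bounded first derivatives. Under $\mathsf E_F$, a coordinate in $F$ is almost surely tied with no other coordinate. So the derivatives $\partial_j$ with $j\in F$ converge almost surely. These are the only derivatives in (13) and (14), and dominated convergence applies.

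A face with free set $F$ of size $k$ splits into $k!$ simplices $y_{j_1}>\dots>y_{j_k}$. Let $v_0$ be the vertex of the face whose coordinates in $F$ are $-1$, and let $v_l=v_{l-1}^{j_l}$. On this simplex there are convex weights $\alpha_l$ with

$$y=\sum_{l=0}^k\alpha_lv_l,\qquad H(y)=\sum_{l=0}^k\alpha_lh(v_l),\qquad\partial_{j_l}H=\frac{h(v_l)-h(v_{l-1})}2.\tag{18}$$

The columns of $J_F$ are thus differences along a connected path. This is what allows us to sum the influences before taking a norm.

For $f\ge0$ on the discrete cube, write $\hat f=\max_lf(v_l)$ on the simplex. From now on $\mathsf E_F$ also averages over $h$, and norms refer to the discrete cube. Put $m=|h|_\infty$ and $\kappa=\|K\|_q$.

**Lemma 6.** *Let $f,g\ge0$. If $k\geq1$, $n,n'\ge0$ and $k+n+n'=q$, then*

$$\sum_{|F|=k}\mathsf E_F\big[|\det J_F|\,\hat f^n\hat g^{n'}\big]\le(k+1)^2\kappa^k\|f\|_q^n\|g\|_q^{n'}.\tag{19}$$

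*If $1\le k\le q-1$, then*

$$\sum_{|F|=k}\mathsf E_F\big[|\langle H_F,V^F\rangle|\,\hat f^{q-1-k}\big]\le2k(k+1)^2N\|m\|_q^2\,\kappa^{k-1}\|f\|_q^{q-1-k}.\tag{20}$$

*Proof.* Let $b_l=|h(v_l)-h(v_{l-1})|_\infty$. Expanding the determinants and using (18),

$$|\det J_F|\le\frac{k!}{2^k}\prod_{l=1}^kb_l,\qquad|\langle H_F,V^F\rangle|\le\frac{k!}{2^{k-1}}\,\hat m^2\sum_{i=1}^k\prod_{l\ne i}b_l.$$

Each ordering of $F$ has probability $1/k!$. The vertex $v_0$ is a uniform vertex conditioned on an event of probability $2^{-k}$. So for every non-negative function $\Psi$ of the path,

$$\sum_{|F|=k}\mathsf E_F\Psi\le\frac{2^k}{k!}\sum_{j_1,\dots,j_k}\mathbb E\,\Psi(x;j_1,\dots,j_k).$$

For (19), use $\hat f^n\hat g^{n'}\le\sum_{l,l'}f(v_l)^ng(v_{l'})^{n'}$. Apply Lemma 2 to each of these $(k+1)^2$ terms, with edge weights $|h(x)-h(x^j)|_\infty$ and all $r_l=q$. When $l=l'$, also apply Hölder's inequality to $f^ng^{n'}$.

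For (20), argue in the same way, but give the $i$-th step the constant weight one. Then $K_i=N$ and we take $r_i=\infty$. The reciprocal exponents sum to one because $(k-1)+2+(q-1-k)=q$. □

*Proof of Theorem 2.* We may assume that $h(x)\in L_q$. Then $X=\|W\|_q$ is finite and every term of Lemma 5 is integrable. Since $q$ is even, $X^q=\mathbb EW^q$.

**Proof of (4).** Suppose that $X>20(q\kappa+\sqrt{qN}\|m\|_q)$. As $X\le N\|m\|_q$, this forces $q<N$, and hence $q\|m\|_q<X/20$.

On a face of dimension $k$, we have $|y-v_l|_1\le2k$. By (18), $|W(y)|\le\hat f$ for $f=|W|+2km$. For $0\le n\le q$,

$$\|f\|_q^n\le X^n\Big(1+\frac k{10q}\Big)^q\le2^kX^n.\tag{21}$$

Insert (19)–(21) into (13) and divide by $X^q$. This gives

$$1\le\sum_{k\ge1}(k+1)^22^k\Big[\Big(\frac{q\kappa}X\Big)^k+2k\,\frac{qN\|m\|_q^2}{X^2}\Big(\frac{q\kappa}X\Big)^{k-1}\Big]\le\sum_{k\ge1}\frac{(k+1)^2}{10^k}\Big(1+\frac k{10}\Big)<0.6,$$

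a contradiction.

**Proof of (5).** Put $g=|h|_2$ and suppose that $X>20q(\kappa+\|g\|_q)$. Lemma 1 and Hölder's inequality give

$$\big|X^q-q!\,\mathsf E_\emptyset e_q^\emptyset\big|\le\sum_{l=1}^q(q\|g\|_q)^lX^{q-l}\le X^q/19.$$

On a face of dimension $k$, put $f=|W|+kg$. This function again satisfies (21). By (18), the vector $(y_iH_i)_{i\notin F}$ has Euclidean norm at most $\hat g$, and its sum has absolute value at most $\hat f$. Lemma 1 gives

$$q!\,|e_{q-k}^F|\le q^k\sum_{l=0}^{q-k}(q\hat g)^l\hat f^{q-k-l}.$$

By (14), (19) and (21),

$$q!\,|\mathsf E_\emptyset e_q^\emptyset|\le\frac{20}{19}X^q\sum_{k\ge1}\frac{(k+1)^2}{10^k}<0.6X^q.$$

Thus $1<1/19+0.6$, a contradiction.

**Proof of (6).** Let $M=\max_i\|h_i\|_q$ and

$$c(x)=2\Big(\frac1N\sum_i|h_i(x)|^q\Big)^{1/q}.$$

Then $\|c\|_q\le2M$ and $|c(x)-c(x^j)|\le2|h(x)-h(x^j)|_\infty$.

Let $h_i'$ be the median of $-c,h_i,c$, and put $h''=h-h'$. The median is 1-Lipschitz in the supremum norm. So the total influences of $h'$ and $h''$ are at most $2K$ and $3K$. Also $|h'|_\infty\le c$, and where $c>0$,

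$$|h''|_2^2\le c^{2-q}\sum_i|h_i|^q=2^{-q}Nc^2.$$

Where $c=0$, $h''$ vanishes. Apply (4) to $h'$ and (5) to $h''$. Adding the bounds and using $q2^{-q/2}\le\sqrt q$ proves (6). □

### B.3 Proof of Theorem 3

**Part (a).** Following Bousquet et al. (2020) and Yuan & Li (2023), put

$$g_i=\mathbb E_{Z_i'}\big[R(A(S^{(i)}))-\ell(A(S^{(i)});Z_i)\big].$$

Then $\mathbb E_ig_i=0$. For $j\ne i$, the point $Z_i$ is independent of $(S^{(i)},S^{(ij)})$. Jensen's inequality therefore gives $\|g_i\|_q\le2M_q$ and $\beta_{ij}\le2\gamma_{q,j}$. Moreover,

$$R(A(S))-\ell(A(S);Z_i)-g_i=\mathbb E_{Z,Z_i'}[d_i(Z)-d_i(Z_i)]$$

has $L_q$-norm at most $2\gamma_{q,i}$.

Choose $\rho_j=1/(\gamma_{q,j}+\varepsilon)$. Then

$$\sum_{i\ne j}\frac{\rho_j}{\rho_i}\beta_{ij}^2\le4\Big(\sum_j(\gamma_{q,j}+\varepsilon)\Big)^2.$$

Apply Theorem 1, divide by $N$ and let $\varepsilon\to0$. If there is a seed, apply Theorem 1 conditionally with these same weights. Minkowski's inequality in $L_{q/2}$ then integrates out the seed in both sums.

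**Part (b).** Take $2N$ i.i.d. points $Z_i^\pm$ and independent uniform signs $x$. Put $S_x=(Z_i^{x_i})_i$ and

$$h_i(x)=\ell(A(S_x);Z_i^-)-\ell(A(S_x);Z_i^+).$$

Realize $(S,S')$ as $(S_x,S_{-x})$. Then $S^{(j)}=S_{x^j}$, and

$$x_ih_i(x)=\ell(A(S);Z_i')-\ell(A(S);Z_i),\qquad K\le2\sum_j\Delta_j,\qquad\|h_i\|_q\le2M_q.\tag{22}$$

Given $S$ and the seed, the conditional mean of $W/N$ is $R(A(S))-R_S(A(S))$. Jensen's inequality and (6) finish the proof. □

### B.4 Proof of Proposition 1

Let $Z=(U,\epsilon)$, where $U$ is uniform on $[0,1]$ and $\epsilon$ is an independent uniform sign. Fix $p\in(0,1/2]$. The algorithm stores its sample, and

$$\ell(A(S);(u,\epsilon))=1-\epsilon\,1_{u\le p}\prod_{i:\ U_i\le p,\ U_i\ne u}\epsilon_i.$$

The population risk is one. Almost surely the $U_i$ are distinct, so the absolute gap is $N^{-1}\#\{i:U_i\le p\}$. Its $L_q$-norm is at least $p$.

The change $d_j(u,\epsilon)$ vanishes unless $u\le p$ and $\min(U_j,U_j')\le p$. The change $d_j(Z_j)$ vanishes unless both $U_j$ and $U_j'$ are at most $p$. All changes have absolute value at most two. By $(a+b)^r\le a^r+b^r$ and the law of large numbers,

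$$\limsup_{N\to\infty}\tau_q^{r,s}\le2\big(2p^{1+r/s}+p^2\big)^{1/r}.$$

The right-hand side is $o(p)$ as $p\to0$, because $1/r+1/s>1$. This proves the proposition.

For Remark 4, note that $\sum_j\Delta_j$ is at most twice a binomial variable of mean at most $2Np$. Hence $\tau_q\lesssim p+q/N$. Also $|d_j(Z)|=2$ almost surely on the event that $U\le p$, $U_j\le p<U_j'$ and $\epsilon_j=-1$. This event has probability at least $p^2/4$. □

### B.5 Proof of Theorem 4

Constants here may depend on $M$, $\sigma_0$ and the moment order. Put

$$\tilde\ell(w;z)=\frac{\ell(w;z)-R(w)}{\sigma(w)}.$$

Replacing $Z_j$ changes each of $R(A(S))$ and $\sigma(A(S))$ by at most $\Delta_j$. Thus $\tilde\ell$ and $\tilde\ell^2$ are bounded and have total influence parameters $O(\tau_q)$.

Construct $h$ as in (22) from $\tilde\ell/\sqrt{2N}$, and put $z_i=x_ih_i(x)$. Then $\max_i|z_i|=O(N^{-1/2})$, $|z|_2=O(1)$, and $\|K\|_q\to0$ for every $q$. By (5), every moment of $W=\sum_iz_i$ stays bounded.

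Given $S$ and the seed, $\sum_iz_i^2$ has variance $O(1/N)$ and mean

$$\frac12+\frac1{2N}\sum_i\tilde\ell(A(S);Z_i)^2.$$

The population risk of $\tilde\ell^2$ is one. So Theorem 3(b) implies $\sum_iz_i^2\to1$ in probability. All higher power sums of $z$ tend to zero. By (8) and the moment bounds,

$$n!\,e_n(z)-\mathrm{He}_n(W)\to0\quad\text{in }L_1,$$

where the Hermite polynomials are defined by $e^{tw-t^2/2}=\sum_nt^n\mathrm{He}_n(w)/n!$.

Next apply (14) at degree $n\ge1$. Bound its terms by Lemma 1 and (19), as in the proof of (5). Each resulting term is a bounded quantity times a positive power of $\|K\|_n$. Hence $\mathbb Ee_n(z)\to0$, and so $\mathbb E\,\mathrm{He}_n(W)\to0$ for all $n\ge1$. The method of moments gives $W\Rightarrow\mathcal N(0,1)$.

Finally, $\sqrt2W=\Gamma+\xi$, where $\Gamma$ is the studentized gap and $\xi=N^{-1/2}\sum_i\tilde\ell(A(S);Z_i')$. Given $S$ and the seed, $\xi$ is a normalized sum of bounded i.i.d. variables with mean zero and variance one. Its conditional characteristic function at $t$ therefore tends to $e^{-t^2/2}$ uniformly. It follows that $e^{-t^2/2}\mathbb Ee^{\mathrm it\Gamma}\to e^{-t^2}$, which proves the theorem. □

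### B.6 Proof of Corollary 1

The excess risk is non-negative. It is at most $\Delta_{\rm opt}$ plus the generalization gap of the loss $\ell(w;z)-\ell(w^*;z)$, which has the same $\bar\gamma_q$ and $\tau_q$ as $\ell$.

Put $X=\|R(A(S))-R(w^*)\|_q<\infty$. The Lipschitz and growth conditions allow $M_q=G\sqrt{2X/\mu}$ for this loss. Theorem 3 gives

$$X\lesssim\|\Delta_{\rm opt}\|_q+q\min\{\bar\gamma_q,\tau_q\}+G\sqrt{\frac{qX}{\mu N}}.$$

Solving for $X$ proves the claim. □

## C Proofs for Section 3

*Proof of Theorem 5.* The regularized objective for $S^{(j)}$ is $\lambda$-strongly convex. Its gradient at $A(S)$ is

$$\frac1N\big(\nabla\ell(A(S);Z_j')-\nabla\ell(A(S);Z_j)\big).$$

By Assumption 1,

$$\|A(S)-A(S^{(j)})\|\le\frac G{\lambda N}\big(\ell^c(A(S);Z_j)+\ell^c(A(S);Z_j')\big).$$

Let $a$ and $a'$ be the empirical clipped risks of $A(S)$ on $S$ and $S'$, and put $\Theta=a+a'$. Use the construction (22) for the $G$-Lipschitz loss $\ell^c$. Then

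$$W=N(a'-a),\qquad K\le2G^2\Theta/\lambda,\qquad|h|_2^2\le N\Theta.$$

By (5) and the choice of $\lambda$,

$$\|a'-a\|_q\le\frac14\|\Theta\|_q+20q\sqrt{\frac{\|\Theta\|_q}N}\le\frac12\|\Theta\|_q+\frac{400q^2}N.$$

Since $\Theta=2a+(a'-a)$, conditional Jensen gives

$$\|R^c(A(S))\|_q\le\|\Theta\|_q\le4\|a\|_q+800q^2/N.$$

For any fixed $w$, optimality of $A(S)$ gives $a\le R_S(w)+\lambda\|w\|^2/2$. The losses at $w$ lie in $[0,\ell_0+G\|w\|]$. Bernstein's inequality therefore yields

$$\|R_S(w)\|_q\lesssim R(w)+\frac{q(\ell_0+G\|w\|)}N\lesssim R(w)+\lambda\|w\|^2+\frac{q(\ell_0+1)}N.$$

Take the infimum over $w$ and apply Markov's inequality, using $\log(1/\delta)\le q\le3\log(1/\delta)$. □

## D Other Related Work

**Unequal sensitivities.** Fan & Lei (2024) obtained root mean square dependence on the sensitivities, with a logarithm. The logarithm-free version of Nguyen-Cung & Nguyen (2026b) also covers Hilbert-valued functions and has a variance-dependent sampling term. Our results concern real-valued sums. Passing through the cube by means of a second sample is classical, and is also the route of Nguyen-Cung & Nguyen (2026a).

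**Moment identities.** Equation (12) is the zero-bias identity for a random sign (Goldstein & Reinert, 1997). The cancellation in (15) is the one that makes Jacobian minors null Lagrangians (Ball, 1977). Lemma 5 was guided by two Gaussian precedents: the degree formula on Wiener space (Üstünel & Zakai, 2000) and the moment identities of Privault (2009). We are not aware of an earlier statement of the identities on the faces of the cube.

**Limit laws and fast rates.** Bayle et al. (2020) prove central limit theorems for cross-validation under mean-square stability conditions. Optimistic rates of the kind in Section 3 were obtained through local complexity by Srebro et al. (2010), and in expectation through on-average stability by Lei & Ying (2020).
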